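\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Ft}{\mathbf{F}_t}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\Jr}{J^{red}}
\DeclareMathOperator{\di}{div}
\DeclareMathOperator{\hess}{Hess}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{A Short Derivation of the Second Shape Derivative for an
Interface Identification Problem with a Nonlocal Constraint}}
\author{Claude}
\date{Autonomous unpublished manuscript}

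\begin{document}
\maketitle

{\small\noindent
\textbf{Abstract.}
Schuster and Schulz used the averaged adjoint method to compute the second shape
derivative of a tracking functional constrained by a nonlocal Dirichlet problem.
We give a short, self-contained proof of their result, with a misprinted sign
corrected. Our hypotheses follow from theirs: the data lie in $H^2$, the pieces of
the kernel have two weak derivatives off the diagonal that obey suitable bounds, and
the state equation is well posed at the given interface. One rule for differentiating
the critical value of a quadratic functional, applied twice, gives the first and the
second derivative for integrable and singular symmetric kernels alike.\\
\textbf{Keywords.} second shape derivative, nonlocal Dirichlet problem, interface
identification.\par}

\section{Introduction}
In a nonlocal model, points at a positive distance from each other are coupled by an
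integral kernel. Such models describe fracture \cite{silling} and anomalous diffusion
\cite{metzler}, and their variational theory is presented in \cite{du}. If a medium
consists of two materials, the kernel depends on the interface between them. Recovering
this interface from measurements is a shape optimization problem, and Newton-type
methods for it require a second shape derivative.

The first shape derivative for this problem was obtained in \cite{first}. The second
one is the main result of Schuster and Schulz \cite[Corollary 6.12]{second}. They
verify the four conditions of a version of the averaged adjoint method
\cite{sturm,laurain_sturm}. This involves two parameter-dependent adjoints, their weak
convergence, almost everywhere convergent subsequences of transformed kernels and, for
singular kernels, an exhaustion away from the diagonal. Several steps are imported from
\cite{first}. For local equations, shape derivatives are often obtained from the
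implicit function theorem instead \cite{deckelnick,laurain}. A direct use of that
theorem at second order asks for a transformed operator that is twice differentiable in
norm, which is not guaranteed for $W^{2,\infty}$ kernels.

In this work, we prove the result of \cite{second} without these tools. We assume $H^2$
data, well-posedness at the given interface, and the bounds of \cite{second} on two weak
derivatives of the kernel. As there, the weak differentiability excludes kernels that
jump at the interaction horizon; see Remark \ref{rem:jump}. The proof rests on two
short lemmas. An integration by parts against test functions shows that deforming along
$\Vb$ changes every coefficient $c$ at the rate $\di(c\Vb)$. Completing a square shows
that the motion of the critical point of a quadratic functional can be ignored to first
order. Both the reduced functional and its first derivative are critical values of this
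kind, so one argument serves for both orders and both classes of kernels. We use no
result of \cite{first,second}.

The underlying ideas have a history. Differentiating a Lagrangian at frozen state and
adjoint goes back to C\'ea \cite{cea}. Closest to our argument are the rearrangement
method of Ito, Kunisch and Peichl \cite{ito} and its second order version by Kasumba and
Kunisch \cite{kasumba}, which treat partial differential equations using only Lipschitz
or H\"older continuity of the states. Our second Lagrangian is that of \cite{second}.
The operator $c\mapsto\di(c\Vb)$ is the Lie derivative of a density, and iterated Lie
derivatives were used for shape Hessians by Hiptmair and Li \cite{hiptmair}. Weak
derivatives of transported functions are classical \cite[Chapter 2]{sokolowski}. Our
contribution is to combine these ideas so that the convergence analysis of
\cite{second} is no longer needed.

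Sections \ref{sec:forms}--\ref{sec:basics} fix the setting. Section \ref{sec:critical}
contains the two lemmas, and Section \ref{sec:main} applies them to the interface
problem.

\section{Nonlocal Forms and Energy Spaces}\label{sec:forms}
Let $\Omega\subset\R^d$ be bounded and open, and let $\I\subset\R^d\setminus\Omega$ be a
fixed bounded set, the \emph{nonlocal boundary}. After changing a null set we take $\I$
to be open, as is implicit in the use of Sobolev spaces on $\Omega\times\I$ in
\cite{second}. A kernel $k$ defines the form
\[
A[k](u,v):=\frac12\iint_{(\Omega\cup\I)^2}\big(v(\xb)-v(\yb)\big)
\big(u(\xb)k(\xb,\yb)-u(\yb)k(\yb,\xb)\big)\,d\yb\,d\xb .
\]
We describe each class of kernels by a weight $\rho$, a Hilbert space $E$ and a bilinear
map $\omega$.
\begin{itemize}
\item \emph{Integrable kernels:} $\rho:=1$,
$E:=\{u\in L^2(\Omega\cup\I):u=0\text{ on }\I\}$ and
\[
\omega(u,v)(\xb,\yb):=u(\xb)\big(v(\xb)-v(\yb)\big).
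\]
\item \emph{Singular symmetric kernels:} $\rho(\xb,\yb):=|\xb-\yb|^{d+2s}$ with
$s\in(0,1)$. The space $E$ consists of the functions that vanish on $\I$ and have finite
norm $(\|u\|_{L^2}^2+|u|_{H^s}^2)^{1/2}$, where
$|u|_{H^s}^2:=\iint_{(\Omega\cup\I)^2}(u(\xb)-u(\yb))^2/\rho$. Only symmetric $k$ are
considered, and
\[
\omega(u,v)(\xb,\yb):=\tfrac12\big(u(\xb)-u(\yb)\big)\big(v(\xb)-v(\yb)\big).
\]
\end{itemize}
In both cases, if $\rho k$ is essentially bounded, then
\begin{equation}\label{eq:omega}
A[k](u,v)=\iint_{(\Omega\cup\I)^2}k\,\omega(u,v)
\qquad\text{and}\qquad
\iint_{(\Omega\cup\I)^2}\frac{|\omega(u,v)|}{\rho}\le C\|u\|_E\|v\|_E .
\end{equation}
The identity follows by exchanging $\xb$ and $\yb$ in the first case and by symmetry in
the second. The bound is the Cauchy--Schwarz inequality.

\section{Interface Identification with a Nonlocal Constraint}\label{sec:problem}
An \emph{interface} $\Gamma$ always comes with a decomposition
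$\Omega=\Omega_1\,\dot\cup\,\Gamma\,\dot\cup\,\Omega_2$, where $\Omega_1$ and $\Omega_2$
are open. We fix data $\bar u,f_1,f_2\in H^2(\Omega)$. For $i,j\in\{1,2\}$ we also fix
kernel pieces $\gamma_{ij}$ on $X_\Omega$ and $\gamma_{i\I}$ on $X_\I$, where
\[
X_\Omega:=\{(\xb,\yb)\in\Omega\times\Omega:\xb\ne\yb\},\qquad
X_\I:=(\Omega\times\I)\cup(\I\times\Omega).
\]
The kernel and the forcing term associated with $\Gamma$ are
\[
\gamma_\Gamma:=\sum_{i,j}\gamma_{ij}\chi_{\Omega_i\times\Omega_j}
+\sum_i\gamma_{i\I}\chi_{(\Omega_i\times\I)\cup(\I\times\Omega_i)},
\qquad f_\Gamma:=\sum_i f_i\chi_{\Omega_i}.
\]
Derivatives of $\gamma_\Gamma$ and $f_\Gamma$ are taken piece by piece and do not act on
the indicator functions. In the singular case, symmetry means
$\gamma_{ij}(\xb,\yb)=\gamma_{ji}(\yb,\xb)$ and
$\gamma_{i\I}(\xb,\yb)=\gamma_{i\I}(\yb,\xb)$.

We write $A_\Gamma:=A[\gamma_\Gamma]$, both for the form and for the operator
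$E\to E^*$, $u\mapsto A_\Gamma(u,\cdot)$. If this operator is invertible, the
\emph{state} $u\in E$ and the \emph{adjoint} $v\in E$ are determined by
\begin{equation}\label{eq:state}
A_\Gamma(u,w)=\int_\Omega f_\Gamma w\,d\xb,\qquad
A_\Gamma(w,v)=-\int_\Omega(u-\bar u)w\,d\xb\qquad\text{for all }w\in E.
\end{equation}
The identification problem is to minimize the \emph{reduced functional}
\[
\Jr(\Gamma):=\frac12\int_\Omega(u-\bar u)^2\,d\xb .
\]
The factor $\frac12$ is the normalization used in the derivative formulas of
\cite{second}. The perimeter penalty considered there is additive and is not part of
\cite[Corollary 6.12]{second}, so we leave it out.

\section{Basics of Shape Calculus}\label{sec:basics}
For $k=1,2$, let $C_0^k$ be the Banach space of fields $\Vb\in C^k(\Omega,\R^d)$ whose
derivatives of order $0,\dots,k$ tend to zero at $\partial\Omega$. By the mean value
theorem, the derivatives of order less than $k$ are
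$o(\operatorname{dist}(\cdot,\partial\Omega))$, uniformly. Hence the extension of $\Vb$
by zero lies in $C^k(\R^d,\R^d)$. For the same reason, cutting off near $\partial\Omega$
and mollifying shows that $C_c^\infty(\Omega,\R^d)$ is dense in $C_0^1$. In particular,
\begin{equation}\label{eq:div}
\int_\Omega\di(g\Vb)\,d\xb=0\qquad\text{for }g\in W^{1,1}(\Omega),\ \Vb\in C_0^1 .
\end{equation}

Given $\Wb\in C_0^1$, set $\Ft:=\Id+t\Wb$ for $|t|\le T$, where
$T\|D\Wb\|_\infty\le\frac12$. This is a $C^1$-diffeomorphism of $\R^d$ that fixes every
point outside $\Omega$, and $\Ft^{\pm1}$ have Lipschitz constant at most $2$. The
interface $\Gamma_t:=\Ft(\Gamma)$ has the subdomains $\Ft(\Omega_i)$.

\begin{definition}[Shape Derivatives]
The first, second and linear second shape derivatives of a functional $J$ are
\begin{gather*}
D_\Gamma J(\Gamma)[\Wb]:=\frac{d}{dt}\Big|_{t=0^+}J(\Gamma_t),\qquad
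D_\Gamma^2J(\Gamma)[\Vb,\Wb]:=\frac{d}{dt}\Big|_{t=0^+}D_\Gamma J(\Gamma_t)[\Vb],\\
J''(\Gamma)[\Vb,\Wb]:=\frac{d}{dt}\Big|_{t=0^+}\frac{d}{dr}\Big|_{r=0^+}
J\big((\Id+t\Wb+r\Vb)(\Gamma)\big).
\end{gather*}
We call $J$ \emph{twice shape differentiable} at $\Gamma$ if the first two exist as a
continuous linear form and a continuous bilinear form on $C_0^2$, respectively.
\end{definition}

The derivative $J''$ is the one used for Newton methods in \cite{linear_view,second}.
Its relation to $D_\Gamma^2J$ is known for sufficiently differentiable functionals
\cite{novruzi}, and we will prove it directly for $\Jr$.

Fields act on pairs of points by $\Vb(\xb,\yb):=(\Vb(\xb),\Vb(\yb))$, and so does $\Ft$.
On $X_\Omega$ and $X_\I$, differential operators refer to all $2d$ variables. For
example, $\di\Vb(\xb,\yb)=\di\Vb(\xb)+\di\Vb(\yb)$. From now on, $(X,Y)$ is one of the
pairs
\[
\big(\Omega,L^1(\Omega)\big),\quad\big(\Omega,L^2(\Omega)\big),\quad
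\big(X_\Omega,L^1_\rho(X_\Omega)\big),\quad\big(X_\I,L^1_\rho(X_\I)\big),
\]
where $L^1_\rho(X)$ has the norm $\int_X|p|/\rho$. Under the pairing $\int_Xcp$, the dual
$Y^*$ is $L^\infty(\Omega)$, $L^2(\Omega)$ or $\{c:\rho c\in L^\infty(X)\}$. Since $\rho$
is smooth and positive off the diagonal, $C_c^1(X)$ is dense in $Y$ and $Y^*$ embeds
continuously in $L^1_{loc}(X)$. Each $X$ is mapped onto itself by $\Ft$. The chain rule
and a change of variables show that
\begin{equation}\label{eq:composition}
\text{composition with $\Ft^{\pm1}$ is bounded on $C_0^1$, $E$ and $Y$, uniformly in
$|t|\le T$.}
\end{equation}

\section{Shape Derivatives via Critical Values}\label{sec:critical}
For $c\in W^{1,1}_{loc}(X)$ and $\Vb\in C_0^1$ we set
\[
\Psi_\Vb c:=\di(c\Vb)=\nabla c^\top\Vb+c\di\Vb .
\]
We call $c$ \emph{regular} if $c\in Y^*$ and $\Psi_\Vb c\in Y^*$ for every
$\Vb\in C_0^1$. The linear map $\Vb\mapsto\Psi_\Vb c$ is continuous into $L^1_{loc}(X)$.
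For regular $c$, the closed graph theorem therefore gives
\begin{equation}\label{eq:closed}
\|\Psi_\Vb c\|_{Y^*}\le C\|\Vb\|_{C^1}.
\end{equation}

\begin{lemma}\label{lem:transport}
Let $c$ be regular and $\Wb\in C_0^1$. For $p\in Y$ put
$h_p(t):=\int_Xc\,(p\circ\Ft^{-1})$. Then, with $C$ independent of $p$ and of $|t|\le T$,
\[
|h_p(t)-h_p(0)|\le C|t|\,\|p\|_Y\qquad\text{and}\qquad h_p'(0)=\int_X(\Psi_\Wb c)\,p .
\]
\end{lemma}

\begin{proof}
First let $p\in C_c^1(X)$, and write $p_t:=p\circ\Ft^{-1}$ and
$\Wb_t:=\Wb\circ\Ft^{-1}$. The function $p_t$ is $C^1$ jointly in $t$ and the space
variable, and its support stays in a compact subset of $X$. Differentiating
$p_t\circ\Ft=p$ gives $\partial_tp_t=-\nabla p_t^\top\Wb_t$. Integration by parts yields
\[
h_p'(t)=-\int_Xc\,\nabla p_t^\top\Wb_t=\int_X(\Psi_{\Wb_t}c)\,p_t .
\]
By \eqref{eq:composition} and \eqref{eq:closed}, $|h_p'(t)|\le C\|p\|_Y$. This proves both
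claims on the dense subspace $C_c^1(X)$. The continuous functionals
$p\mapsto(h_p(t)-h_p(0))/t$ are thus uniformly bounded on $Y$ and converge to
$\Psi_\Wb c\in Y^*$ on a dense subspace. Hence they converge to it at every $p\in Y$.
\end{proof}

\begin{definition}[Lagrangian]\label{def:lagrangian}
A \emph{Lagrangian} is a family of functions on $E^m$, indexed by the interfaces and
given as a finite sum
\[
G_\Gamma(z)=a+\sum_\alpha\int_{X_\alpha}c_\alpha\,p_{\alpha,\Gamma}(z).
\]
Here $a\in\R$ and the regular coefficients $c_\alpha\in Y_\alpha^*$ do not depend on
$\Gamma$. The maps $p_{\alpha,\Gamma}:E^m\to Y_\alpha$ are polynomials of degree at most
two, and for all $\Gamma$ and all deformations $\Ft$ they satisfy
\[
\|p_{\alpha,\Gamma}(z)\|_{Y_\alpha}\le C(1+\|z\|^2),\qquad
p_{\alpha,\Gamma_t}(z\circ\Ft^{-1})=p_{\alpha,\Gamma}(z)\circ\Ft^{-1},
\]
with $C$ independent of $\Gamma$. We write $\Psi_\Vb G_\Gamma$ for the function obtained
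by dropping $a$ and replacing each $c_\alpha$ by $\Psi_\Vb c_\alpha$.
\end{definition}

Below, the differential $d$, Hessians and critical points of a Lagrangian refer to the
variable $z$. If the Hessian is invertible, there is exactly one critical point.

\begin{lemma}\label{lem:critical}
Let $G$ be a Lagrangian, let $G_\Gamma$ have an invertible Hessian, and let
$\Wb\in C_0^1$. For small $|t|$, the function $G_{\Gamma_t}$ has a unique critical point
$z(\Gamma_t)$, which stays bounded, and
\[
\frac{d}{dt}\Big|_{t=0}G_{\Gamma_t}\big(z(\Gamma_t)\big)
=\Psi_\Wb G_\Gamma\big(z(\Gamma)\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:composition}, we may replace $G_{\Gamma_t}$ by
\[
g_t(z):=G_{\Gamma_t}(z\circ\Ft^{-1})
=\tfrac12\langle K_tz,z\rangle+\langle b_t,z\rangle+a_t,
\]
where $K_t$ is symmetric. Lemma \ref{lem:transport}, applied to each term, gives
\[
|g_t(z)-g_0(z)|\le C|t|(1+\|z\|^2)\qquad\text{and}\qquad
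\partial_t\big|_{t=0}\,g_t(z)=\Psi_\Wb G_\Gamma(z)
\]
for every fixed $z$. Using the bound at $0$ and at $\pm z$ with $\|z\|\le1$, and
polarizing, we find
\begin{equation}\label{eq:lipschitz}
\|K_t-K_0\|+\|b_t-b_0\|=O(t).
\end{equation}
So $K_t^{-1}$ exists and is uniformly bounded for small $|t|$. Let $z_0:=z(\Gamma)$ and
$r_t:=K_tz_0+b_t$. As $r_0=0$, we have $\|r_t\|=O(t)$. The critical point of $g_t$ is
$z_t=z_0-K_t^{-1}r_t$, and completing the square gives
\[
g_t(z_t)=g_t(z_0)-\tfrac12\langle r_t,K_t^{-1}r_t\rangle=g_t(z_0)+O(t^2).
\]
The right-hand side has the derivative $\Psi_\Wb G_\Gamma(z_0)$ at $t=0$.
\end{proof}

\section{Deriving the Second Shape Derivative of the Reduced Functional}\label{sec:main}
We now fix an interface $\Gamma$ and make two assumptions.

\medskip\noindent
\textbf{Assumption (A0):} The operator $A_\Gamma:E\to E^*$ is invertible.

\medskip\noindent
\textbf{Assumption (A1):} Each kernel piece $c\in\{\gamma_{ij},\gamma_{i\I}\}$ belongs to
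$W^{2,1}_{loc}(X)$ on its domain $X$, and
\[
\rho\,c,\quad\rho\,\nabla c^\top\Vb,\quad\rho\,\Vb^\top\hess(c)\Wb\ \in L^\infty(X)
\qquad\text{for all }\Vb,\Wb\in C_0^1 .
\]

\begin{remark}
Both assumptions hold in the setting of \cite{second}. For integrable kernels,
Assumption (S1) of that paper requires the pieces to lie in $W^{2,\infty}$, which implies
(A1). For singular kernels, it requires $W^{2,\infty}$ regularity away from the diagonal
and the bounds in (A1). Its bounds for $\gamma_{i\I}$ involve only $\xb$-derivatives,
which suffices because $\gamma_{i\I}$ is symmetric and the fields vanish on $\I$.

Assumption (S0) of \cite{second} includes $A_\Gamma(w,w)\ge C_*\|w\|_{L^2}^2$ with
$C_*>0$. In the singular class, moreover, $\gamma_\Gamma\ge0$, and
$\rho\gamma_\Gamma\ge\gamma_*>0$ for $|\xb-\yb|<\delta$ outside $\I\times\I$, where
$\delta$ is the interaction horizon. This gives
\[
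|w|_{H^s}^2\le\frac{2}{\gamma_*}A_\Gamma(w,w)
+4\delta^{-d-2s}|\Omega\cup\I|\,\|w\|_{L^2}^2 .
\]
So $A_\Gamma$ is coercive on $E$ in both cases, and (A0) follows from the Lax--Milgram
theorem.
\end{remark}

Consider the function
\[
L_\Gamma(u,v):=\frac12\int_\Omega(u-\bar u)^2\,d\xb+A_\Gamma(u,v)
-\int_\Omega f_\Gamma v\,d\xb,\qquad(u,v)\in E^2 .
\]
It is a sum as in Definition \ref{def:lagrangian}, with $a=\frac12\|\bar u\|_{L^2}^2$ and
the following terms:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccccc}
c&1&\bar u&f_i&\gamma_{ij}&\gamma_{i\I}\\ \hline
p_\Gamma(u,v)&\frac12u^2&-u&-\chi_{\Omega_i}v&\chi_{\Omega_i\times\Omega_j}\,\omega(u,v)
&\chi_{(\Omega_i\times\I)\cup(\I\times\Omega_i)}\,\omega(u,v)\\
Y&L^1(\Omega)&L^2(\Omega)&L^2(\Omega)&L^1_\rho(X_\Omega)&L^1_\rho(X_\I)
\end{array}
\]
For these coefficients we define
\[
\Psi_{\Vb,\Wb}c:=\Vb^\top\hess(c)\Wb+\nabla c^\top\Vb\di\Wb+\nabla c^\top\Wb\di\Vb
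+c\,\big(\di\Vb\di\Wb-\tr(D\Vb D\Wb)\big),
\]
and we let $\Psi_{\Vb,\Wb}$ act on $L_\Gamma$ in the same way as $\Psi_\Vb$.

\begin{lemma}\label{lem:class}
Suppose that (A1) holds and $\Vb\in C_0^2$. Then $L$ and $\Psi_\Vb L$ are Lagrangians,
and every coefficient $c$ of $L$ satisfies
\begin{equation}\label{eq:split}
\Psi_\Wb\Psi_\Vb c=\Psi_{\Vb,\Wb}c+\Psi_{D\Vb\Wb}c\qquad\text{for all }\Wb\in C_0^1 .
\end{equation}
\end{lemma}

\begin{proof}
Identity \eqref{eq:split} follows from the product rule and
$(\nabla\di\Vb)^\top\Wb=\di(D\Vb\Wb)-\tr(D\Vb D\Wb)$. By (A1) and the $H^2$ regularity of
the data, the functions $c$, $\nabla c^\top\Ub$ and $\Ub^\top\hess(c)\Wb$ lie in $Y^*$
for all $\Ub,\Wb\in C_0^1$. Hence $c$ is regular. Since $D\Vb\Wb\in C_0^1$,
\eqref{eq:split} shows that $\Psi_\Vb c\in W^{1,1}_{loc}(X)$ is regular too. The maps
$p_\Gamma$ satisfy the growth bound by \eqref{eq:omega} and
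$\|\cdot\|_{L^2}\le\|\cdot\|_E$. They transform as required because
$\chi_{\Ft(\Omega_i)}=\chi_{\Omega_i}\circ\Ft^{-1}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\bar u,f_1,f_2\in H^2(\Omega)$, and suppose that (A0) and (A1) hold for one of the
two classes of kernels. Then $\Jr$ is twice shape differentiable at $\Gamma$, and for all
$\Vb,\Wb\in C_0^2$
\begin{equation}\label{eq:structure}
D_\Gamma^2\Jr(\Gamma)[\Vb,\Wb]=(\Jr)''(\Gamma)[\Vb,\Wb]+D_\Gamma\Jr(\Gamma)[D\Vb\Wb].
\end{equation}
The two terms are given as follows. Let $u,v$ solve \eqref{eq:state}, put $e:=u-\bar u$
and $e_\Vb:=e\di\Vb-\nabla\bar u^\top\Vb$, and let $\varphi,\psi\in E$ solve
\begin{align}
A_\Gamma(\varphi,w)&=\int_\Omega w\,\Psi_\Vb f_\Gamma\,d\xb
-A[\Psi_\Vb\gamma_\Gamma](u,w),\label{eq:phi}\\
A_\Gamma(w,\psi)&=-\int_\Omega(\varphi+e_\Vb)\,w\,d\xb
-A[\Psi_\Vb\gamma_\Gamma](w,v)\label{eq:psi}
\end{align}
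for all $w\in E$. For every $\Ub\in C_0^1$, and in particular for $\Ub=D\Vb\Wb$,
\begin{equation}\label{eq:first}
D_\Gamma\Jr(\Gamma)[\Ub]=\int_\Omega\Big(\tfrac12e^2\di\Ub-e\,\nabla\bar u^\top\Ub
-v\,\Psi_\Ub f_\Gamma\Big)d\xb+A[\Psi_\Ub\gamma_\Gamma](u,v).
\end{equation}
The linear second shape derivative is
\begin{equation}\label{eq:second}
\begin{aligned}
(\Jr)''(\Gamma)[\Vb,\Wb]
={}&\int_\Omega\Big((\nabla\bar u^\top\Vb)(\nabla\bar u^\top\Wb)
+\tfrac12e^2\big(\di\Vb\di\Wb-\tr(D\Vb D\Wb)\big)\Big)d\xb\\
&-\int_\Omega e\,\big(\Vb^\top\hess(\bar u)\Wb+\nabla\bar u^\top\Vb\di\Wb
+\nabla\bar u^\top\Wb\di\Vb\big)\,d\xb\\
&-\int_\Omega v\,\Psi_{\Vb,\Wb}f_\Gamma\,d\xb+A[\Psi_{\Vb,\Wb}\gamma_\Gamma](u,v)\\
&+\int_\Omega\big(e_\Wb\varphi-\psi\,\Psi_\Wb f_\Gamma\big)\,d\xb
+A[\Psi_\Wb\gamma_\Gamma](\varphi,v)+A[\Psi_\Wb\gamma_\Gamma](u,\psi).
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
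\textbf{First derivative.}
The Hessian of $L_\Gamma$ is
\[
K=\begin{pmatrix}M&A_\Gamma^*\\A_\Gamma&0\end{pmatrix},
\]
where $M$ represents the $L^2$ inner product. It is invertible by (A0). The critical
point of $L_\Gamma$ is the solution $z=(u,v)$ of \eqref{eq:state}, and the critical value
is $\Jr(\Gamma)$. For $G=L$, the lower left block of $K_t$ in \eqref{eq:lipschitz} is the
pull-back of $A_{\Gamma_t}$. Thus (A0) also holds at $\Gamma_t$ for small $|t|$, and the
critical value of $L_{\Gamma_t}$ is $\Jr(\Gamma_t)$. Lemma \ref{lem:critical} gives
\begin{equation}\label{eq:abstract1}
D_\Gamma\Jr(\Gamma)[\Ub]=\Psi_\Ub L_\Gamma(z)\qquad\text{for all }\Ub\in C_0^1 ,
\end{equation}
which is continuous in $\Ub$ by \eqref{eq:closed}. This formula is valid at every
interface that satisfies (A0), and hence at $\Gamma_t$.

\medskip\noindent
\textbf{Second derivative.}
Fix $\Vb\in C_0^2$ and define, for $\tilde z,\tilde\zeta\in E^2$,
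\[
G_\Gamma(\tilde z,\tilde\zeta):=\Psi_\Vb L_\Gamma(\tilde z)
+dL_\Gamma(\tilde z)[\tilde\zeta].
\]
The last term equals
$\frac12(L_\Gamma(\tilde z+\tilde\zeta)-L_\Gamma(\tilde z-\tilde\zeta))$, so $G$ is a
Lagrangian by Lemma \ref{lem:class}. Its Hessian has the form
$\left(\begin{smallmatrix}*&K\\K&0\end{smallmatrix}\right)$ and is invertible. Its
critical point is $(z,\zeta)$, where
\begin{equation}\label{eq:zeta}
K\zeta=-d(\Psi_\Vb L_\Gamma)(z).
\end{equation}
Since $dL_\Gamma(z)=0$, the critical value is $D_\Gamma\Jr(\Gamma)[\Vb]$ by
\eqref{eq:abstract1}. The same holds at $\Gamma_t$. A second application of Lemma
\ref{lem:critical} gives
\begin{equation}\label{eq:abstract2}
D_\Gamma^2\Jr(\Gamma)[\Vb,\Wb]=\Psi_\Wb\Psi_\Vb L_\Gamma(z)
+d(\Psi_\Wb L_\Gamma)(z)[\zeta].
\end{equation}
By \eqref{eq:closed} and \eqref{eq:zeta}, $\zeta$ depends linearly and continuously on
$\Vb$. The closed graph argument for \eqref{eq:closed} applies to each variable of
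$(\Vb,\Wb)\mapsto\Psi_\Wb\Psi_\Vb c\in Y^*$. So \eqref{eq:abstract2} is a separately
continuous, and therefore continuous, bilinear form on the Banach space $C_0^2$.

\medskip\noindent
\textbf{Linear second derivative.}
Let $\ell_t:=D_\Gamma\Jr(\Gamma_t)$. These functionals are uniformly bounded on $C_0^1$,
by \eqref{eq:abstract1}, \eqref{eq:closed} and the boundedness of the critical points. As
$t\searrow0$, they converge pointwise to $\ell_0$ on $C_0^2$ by the previous step, and
hence on $C_0^1$ by density.

Put $\Vb_t:=\Vb\circ\Ft^{-1}$ and $\Wb_t:=\Wb\circ\Ft^{-1}$, so that
$\Ft^{-1}=\Id-t\Wb_t$. The derivatives of $\Vb$ and $\Wb$ up to order two are uniformly
continuous. Therefore $\Wb_t\to\Wb$ in $C_0^1$ and
\[
\frac{\Vb_t-\Vb}{t}=-\int_0^1\big(D\Vb\circ(\Id-\theta t\Wb_t)\big)\Wb_t\,d\theta
\ \longrightarrow\ -D\Vb\Wb\quad\text{in }C_0^1 .
\]
Because $\Id+t\Wb+r\Vb=(\Id+r\Vb_t)\circ\Ft$, the inner derivative in the definition of
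$(\Jr)''$ equals $\ell_t[\Vb_t]$. Now
\[
\frac{\ell_t[\Vb_t]-\ell_0[\Vb]}{t}
=\frac{\ell_t[\Vb]-\ell_0[\Vb]}{t}+\ell_t\Big[\frac{\Vb_t-\Vb}{t}\Big]
\ \longrightarrow\ D_\Gamma^2\Jr(\Gamma)[\Vb,\Wb]-\ell_0[D\Vb\Wb],
\]
which proves \eqref{eq:structure}. Together with \eqref{eq:split}, \eqref{eq:abstract1}
and \eqref{eq:abstract2}, this gives
\begin{equation}\label{eq:abstract3}
(\Jr)''(\Gamma)[\Vb,\Wb]=\Psi_{\Vb,\Wb}L_\Gamma(z)+d(\Psi_\Wb L_\Gamma)(z)[\zeta].
\end{equation}

\medskip\noindent
\textbf{Explicit formulas.}
Let $\Psi$ be $\Psi_\Ub$ or $\Psi_{\Vb,\Wb}$. Since $\bar u^2\in W^{2,1}(\Omega)$, we have
$\int_\Omega\Psi(\bar u^2)\,d\xb=0$ by \eqref{eq:div} and the identity \eqref{eq:split}
for $\bar u^2$. Adding half of this integral, we obtain for arbitrary $(u,v)\in E^2$
\[
\Psi L_\Gamma(u,v)=\int_\Omega
\Psi\big(\tfrac12(\lambda-\bar u)^2\big)\Big|_{\lambda=u(\xb)}d\xb
-\int_\Omega v\,\Psi f_\Gamma\,d\xb+A[\Psi\gamma_\Gamma](u,v),
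\]
where $\lambda$ is held constant while $\Psi$ is applied. At $\lambda=u(\xb)$, the
function $\frac12(\lambda-\bar u)^2$ has gradient $-e\nabla\bar u$ and Hessian
$\nabla\bar u\nabla\bar u^\top-e\hess(\bar u)$. For $\Psi=\Psi_\Ub$ this gives
\eqref{eq:first}, and for $\Psi=\Psi_{\Vb,\Wb}$ it gives the first three lines of
\eqref{eq:second}. Differentiating the right-hand side of \eqref{eq:first} in $(u,v)$
shows that \eqref{eq:zeta} is the system \eqref{eq:phi}, \eqref{eq:psi} for
$\zeta=(\varphi,\psi)$, and that the last term of \eqref{eq:abstract3} is the last line
of \eqref{eq:second}.
\end{proof}

\begin{remark}
To compare Theorem \ref{thm:main} with \cite[Corollary 6.12]{second}, note that
$u,v,\varphi,\psi$ are called $u^0,v^0,\varphi^0,\psi^0$ there. In the notation of that
paper,
\begin{gather*}
\Psi_\Vb\gamma_\Gamma=\Psi^1_{\Gamma,\Vb}+\Psi^2_{\Gamma,\Vb},\qquad
\Psi_{D\Vb\Wb}\gamma_\Gamma=T_2^1+T_2^2,\\
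\Psi_{\Vb,\Wb}\gamma_\Gamma=T_1^1+T_1^2
+\big(\Psi^1_{\Gamma,\Vb}+\Psi^2_{\Gamma,\Vb}\big)\big(\di\Wb(\xb)+\di\Wb(\yb)\big).
\end{gather*}
The formulas then agree term by term, except that the integrals containing both
$f_\Gamma$ and $v^0$ carry a plus sign in that corollary. This is a misprint. The
corollary expands the derivative $\partial_t\mathfrak G$ of the Lagrangian defined in
\cite[Section 5]{second}, in which these terms have a minus sign.
\end{remark}

\begin{remark}\label{rem:jump}
Example 6.5 and the experiments of \cite{second} use kernels that jump at
$|\xb-\yb|=\delta$. Such a jump violates the Sobolev regularity in (S1), as well as (A1).
The result cannot be extended to these kernels by ignoring the jump when differentiating,
as the following example shows.

Let $\Omega=(0,1)^2$, let $\I$ be the surrounding layer of width $\delta<1$, let $\Gamma$
be smooth, and let all kernel pieces equal $\chi_{\{|\xb-\yb|<\delta\}}$. Then $A_\Gamma$
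is a positive multiple of the identity minus a compact operator, and $A_\Gamma(w,w)>0$
for $w\ne0$, so (A0) holds. Pick $\xb_0\in\Omega$ such that $\partial B_\delta(\xb_0)$
meets $\Omega$. Choose smooth $\bar u$ and $\Vb$ with disjoint compact supports in
$\Omega$, such that $\bar u(\xb_0)\ne0$ and $\Vb$ has nonzero flux through
$\partial B_\delta(\xb_0)$. Set
$f_1(\xb)=f_2(\xb)=\int_{B_\delta(\xb)}(\bar u(\xb)-\bar u(\yb))\,d\yb$. The state is
$\bar u$ for every deformation of $\Gamma$, so all shape derivatives of $\Jr$ vanish, and
$e=e_\Vb=v=0$.

If we put $\nabla\gamma_\Gamma=0$, however, the right-hand side of \eqref{eq:phi} has the
density $-\bar u(\xb)\int_{B_\delta(\xb)}\di\Vb\,d\yb\ne0$ near $\xb_0$. Hence
$\varphi\ne0$. By \eqref{eq:phi} and \eqref{eq:psi}, formula \eqref{eq:second} with
$\Wb=\Vb$ would give $-A_\Gamma(\varphi,\psi)=\|\varphi\|_{L^2}^2>0$.
\end{remark}

\section{Conclusion}
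For $H^2$ data and under (A0) and (A1), the reduced tracking functional and its first
shape derivative are critical values of quadratic Lagrangians. Each is differentiated by
replacing every coefficient $c$ with $\di(c\Wb)$ and keeping the critical point fixed.
This yields the second shape derivative of Schuster and Schulz for both classes of
kernels, and well-posedness has to be assumed only at the interface under consideration.

\end{document}
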